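# Euclidean Spanning Trees from Conditional Samples by Randomized Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gouleakis, Tzamos and Zampetakis proved that the weight of the Euclidean minimum spanning tree of $n$ points in dimension $d$ can be approximated within $1\pm\varepsilon$ using $\tilde O(d^3\log^4 n/\varepsilon^7)$ conditional samples and time $\tilde O(d^5\log^6 n/\varepsilon^9)$. We give a short, self-contained proof. We divide the weight among grid cells, round every share at random, and use the oracle to find the few shares that do not become zero. The proof needs no pseudorandom generator for bounded space, support estimation or $\ell_0$-sampling. It also improves the bounds to $\tilde O(d\log^2 n/\varepsilon^3)$ queries and time $\tilde O(d^3\log^6 n/\varepsilon^6)$.

## 1 Introduction

Suppose that you want the total of a billion nonnegative numbers. Round each one, up or down and without bias, to a multiple of a large unit $\tau$. If $\tau$ is a thousandth of the total, then at most about a thousand numbers remain nonzero, yet the total typically changes by only a few percent. So it is enough to locate the survivors.

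A *conditional sampling oracle* is well suited to this task. It receives a circuit and returns a random input point that the circuit accepts. Gouleakis, Tzamos and Zampetakis [GTZ16] made this oracle the basis of a computational model. Their main theorem (Theorem 3 there) estimates the weight of the Euclidean minimum spanning tree within $1\pm\varepsilon$, with failure probability $\delta$, using

$$\tilde O(d^3\log^4 n/\varepsilon^7)\log(1/\delta)\ \text{ queries and }\ \tilde O(d^5\log^6 n/\varepsilon^9)\log(1/\delta)\ \text{ time.}$$

We derive this theorem from the rounding idea above.

### 1.1 Previous Work

#### 1.1.1 Spanning Trees

Chazelle, Rubinfeld and Trevisan [CRT05] estimate the tree weight by counting components of threshold graphs. They count components by summing reciprocal component sizes, using randomly stopped searches. Czumaj and Sohler [CS04] extend the method to metric spaces, and Frahling, Indyk and Sohler [FIS08] apply it to grid cells. Bounding the number of occupied cells of a shifted grid by the tree weight goes back to Indyk [Ind04].

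The algorithm of [GTZ16] estimates the number of occupied cells, samples cells uniformly, and runs truncated searches from them. The streaming algorithm sketched in [CCJ+22, §1.2.2] follows the same plan.

Krivošija, Monemizadeh, Munteanu and Psarros [KMMP26] settle the complexity for box queries in fixed dimension $d\ge2$, where it is polynomial in $n$. They stop a search at size $1/U$ for a uniform $U\in(0,1]$; see also [BKM14]. Our stopping rule is of this kind, and our Lemma 2 is a version of the standard reduction found in [FIS08, KMMP26].

#### 1.1.2 Estimating Sums

Our primitive is a variant of threshold and priority sampling [DLT07], for which pairwise independence is known to suffice [Tho13]. Choosing the finest sampling level that fits a budget comes from distinct elements counting [BJK+02]. Evaluating each summand only to a random precision is the idea of precision sampling [AKO11].

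### 1.2 Our Contribution

We let a single hash value decide both whether a cell is examined and how far the search from it goes. We also use one rounding unit for all scales. This simplifies the proof of [GTZ16] in three ways.

a. **Cells are never counted or sampled uniformly.** Support estimation, maximum finding and $\ell_0$-sampling all disappear. Only a variance is needed, so a random affine map replaces Nisan's generator.

b. **Searches introduce no error.** A search is abandoned only when its rounded contribution is known to be zero. Large components need no separate analysis.

c. **The number of cells affects only the cost.** Its expectation is all we need, and counting cut tree edges bounds it. There are no Minkowski sums and no selection of a good shift.

Sections 3 and 4 contain the whole proof. Section 5, which that proof does not use, shows that the same primitive also handles the other application in [GTZ16], $k$-means clustering.

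## 2 Model and Preliminaries

**Notation.** Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $\tilde O(N)$ means $O(N\log^{O(1)}N)$. An $(\varepsilon,\delta)$-approximation of $M$ lies in $(1\pm\varepsilon)M$ with probability at least $1-\delta$. We take $\varepsilon,\delta\in(0,1/2]$. Decreasing $\varepsilon$ if necessary, we assume that $1/\varepsilon$ is an integer.

### 2.1 The Conditional Sampling Model

We use the model of [GTZ16]. The input is a set $X$ of $n\ge2$ distinct points of $\Omega=\{1,\dots,\Delta\}^d$, where $n$, $d$ and $\Delta=n^{O(1)}$ are known. Given a Boolean circuit $C$, the query $\mathrm{Cond}(C)$ returns a uniformly random $x\in X$ with $C(x)=1$, or $\bot$ if there is none. A query costs time linear in the size of $C$.

### 2.2 Minimum Spanning Trees

Fix a minimum spanning tree $T$ of $X$, and let $\mathrm{MST}$ be its weight. Its edges have lengths in $[1,d\Delta]$. Let $m(r)$ be the number of edges of $T$ longer than $r$. Deleting them leaves $m(r)+1$ subtrees, which we call *$r$-pieces*.

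Two points at distance at most $r$ lie in the same $r$-piece. Otherwise, the segment joining them could replace a longer edge on the tree path between them.

## 3 The Basic Primitive: Rounded Sums

Let $Q$ be a power of two. An *offset* is a uniformly random element $u$ of $\{0,\frac1Q,\dots,1-\frac1Q\}$. For $a\ge0$, the integer $\lfloor a+u\rfloor$ equals $\lfloor a\rfloor$ plus a Bernoulli variable. The mean of that variable is the fractional part of $a$, rounded down to a multiple of $1/Q$. Hence

$$a-\tfrac1Q\le \mathbb E\lfloor a+u\rfloor\le a,\qquad \operatorname{Var}\lfloor a+u\rfloor\le a. \tag{1}$$

To give an offset $u_z$ to every key $z\in\{0,1\}^b$, choose a matrix $H$ and a vector $h$ uniformly over $\mathbb F_2$. Read the $\log Q$ bits of $Hz+h$ as the binary digits of $u_z$. These offsets are pairwise independent: for $z\ne z'$, the difference $H(z-z')$ is uniform, while $Hz+h$ is uniform and independent of $H$. A circuit of size $O(b\log Q)$ computes $u_z$.

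For nonnegative numbers $a_z$ and a power of two $\tau$ (possibly less than 1), define the *rounded sum*

$$A_\tau=\tau\sum_z\lfloor a_z/\tau+u_z\rfloor .$$

We want to estimate an unknown $M\in[1,Q]$ under two assumptions.

* **(A)** There are at most $Q$ numbers $a_z$, and their sum $A$ always lies in $(1\pm\varepsilon)M$. The family may depend on random choices that are independent of $(H,h)$.
* **(B)** A procedure computes $A_\tau$ with $q_\tau$ queries. Once those choices and $(H,h)$ are fixed, $q_\tau$ is a fixed, nonincreasing function of $\tau$. Moreover, $\mathbb E\,q_\tau\le\beta(1+M/\tau)$ for a known integer $\beta$.

Make the random choices once, and set the budget $B=520\beta/\varepsilon^2$. By binary search, find the least power of two $\tau\in[\varepsilon^2/64,\,Q]$ for which the procedure finishes within $B$ queries. Output $A_\tau$, or $0$ if there is no such $\tau$.

For the analysis, let $\tau^*$ be the power of two in $(\varepsilon^2M/64,\ \varepsilon^2M/32]$. Then $\mathbb E\,q_{\tau^*}\le65\beta/\varepsilon^2=B/8$. By Markov's inequality, the search selects some $\tau\le\tau^*$ with probability at least $7/8$.

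Now fix the family $(a_z)$. By (1) and pairwise independence, $|\mathbb E A_\tau-A|\le\tau$ and $\operatorname{Var}A_\tau\le\tau A\le2\tau M$. For $\tau\le\tau^*$, the mean of $A_\tau$ is therefore within $2\varepsilon M$ of $M$. Chebyshev's inequality, summed over powers of two, gives

$$\mathbb P\big[\,|A_\tau-M|>3\varepsilon M\text{ for some }\tau\le\tau^*\big]\le\sum_{\tau\le\tau^*}\frac{2\tau}{\varepsilon^2M}=\frac{4\tau^*}{\varepsilon^2M}\le\frac18 .$$

A union bound over the two failure events proves the following lemma.

**Lemma 1.** *Under (A) and (B), a $(3\varepsilon,1/4)$-approximation of $M$ can be computed from $O(\log\log(Q/\varepsilon))$ runs of the procedure, each limited to $B=O(\beta/\varepsilon^2)$ queries.*

## 4 Euclidean Minimum Spanning Tree

We apply Lemma 1 with $M=\mathrm{MST}$ and with $Q$ the least power of two that is at least $nd\Delta/\varepsilon$. Define scales by

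$$r_0=0,\qquad r_{i+1}=r_i+w_i,\qquad w_i=\varepsilon\max\{1,\lfloor r_i\rfloor\},$$

and let $L$ be the first index with $r_L\ge d\Delta$. The scales reach $1$ after $1/\varepsilon$ steps and then grow by a factor of at least $1+\varepsilon/2$ per step. So $L=O(\varepsilon^{-1}\log Q)$. Below, $i$ ranges over $0,\dots,L-1$. Since $\varepsilon\le w_i\le d\Delta$, we have $nL\le Q$ and $w_i\le Q$.

Draw one further offset $\sigma$, independent of $(H,h)$. The *cell* of $x$ at scale $i$ is

$$\phi_i(x)=\big(\lfloor x_1/s_i+\sigma\rfloor,\dots,\lfloor x_d/s_i+\sigma\rfloor\big),\qquad s_i=\frac{w_i}{2\lceil\sqrt d\,\rceil}.$$

Each coordinate of $s_i(\phi_i(x)-\phi_i(x'))$ is within $s_i$ of the same coordinate of $x-x'$. Thus

$$\Big|\,s_i\|\phi_i(x)-\phi_i(x')\|-\|x-x'\|\,\Big|\le w_i/2. \tag{2}$$

Call distinct cells $v,v'$ *adjacent* if $s_i\|v-v'\|\le r_i+w_i/2$. This defines a graph $G_i$ on the set $V_i=\phi_i(X)$ of occupied cells. Let $K_i(v)$ be the component of $v$.

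Obtain one point $x^*\in X$ from the oracle, and call $o_i=\phi_i(x^*)$ the *root*. The *share* of $v\in V_i$, with key $(i,v)$, is

$$a_{i,v}=\begin{cases}w_i/|K_i(v)|&\text{if }o_i\notin K_i(v),\\[2pt] 0&\text{otherwise.}\end{cases}$$

### 4.1 Two Facts about the Grid

There are at most $nL\le Q$ shares, so the next lemma establishes (A).

**Lemma 2.** *For every $\sigma$, the sum of all shares lies in $(1\pm\varepsilon)\mathrm{MST}$.*

*Proof.* The sum is $\sum_i w_ic_i$, where $c_i+1$ is the number of components of $G_i$.

By (2), the ends of a tree edge of length at most $r_i$ have equal or adjacent cells. So each $r_i$-piece maps into one component. Also by (2), points with equal or adjacent cells are at distance at most $r_{i+1}$. So the points of each component lie in one $r_{i+1}$-piece. Therefore $m(r_{i+1})\le c_i\le m(r_i)$, and

$$\sum_i w_i\,m(r_{i+1})\le\sum_i w_ic_i\le\sum_i w_i\,m(r_i).$$

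A tree edge of length $\ell\in(r_j,r_{j+1}]$ contributes $r_j$ to the left sum and $r_{j+1}$ to the right sum. Both differ from $\ell$ by at most $w_j\le\varepsilon\ell$. ∎

**Lemma 3.** *For every $i$, we have $\mathbb E\big[|V_i|-1\big]\le5d\cdot\mathrm{MST}/w_i$.*

*Proof.* The image of $T$ under $\phi_i$ connects $V_i$. So $|V_i|-1$ is at most the number of tree edges whose ends have different cells.

Consider a tree edge $xx'$ of length $\ell\ge1$. Rounding preserves order, so (1) applied in each coordinate gives

$$\mathbb P[\phi_i(x)\ne\phi_i(x')]\le\mathbb E\|\phi_i(x)-\phi_i(x')\|_1\le\frac{\|x-x'\|_1}{s_i}+\frac dQ\le\frac{5d\ell}{w_i}.$$

The last step uses $\|x-x'\|_1\le\sqrt d\,\ell$, $s_i\ge w_i/(4\sqrt d)$ and $Q\ge w_i$. Now sum over the edges. ∎

### 4.2 Algorithm for the Rounded Sum

It remains to establish (B). For $j\ge1$, put

$$y_{i,v}(j)=\Big\lfloor\frac{w_i}{j\tau}+u_{i,v}\Big\rfloor ,$$

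which is nonincreasing in both $j$ and $\tau$. Once we have seen $j$ cells of $K_i(v)$, we know that $a_{i,v}\le w_i/j$. If $y_{i,v}(j)=0$, the share of $v$ rounds to zero, and the rest of the component is irrelevant.

> **Algorithm 1: Computing $A_\tau$.** Set $Y=0$. For each scale $i$:
>
> 1. List the cells $v\in V_i\setminus\{o_i\}$ with $y_{i,v}(1)>0$. To do so, repeatedly ask for a point in such a cell that is not yet listed, until the answer is $\bot$.
> 2. For each listed $v$, set $S=\{v\}$. While $y_{i,v}(|S|)>0$, ask for a point whose cell is outside $S$ and adjacent to a cell of $S$.
>    * If a point is returned, add its cell to $S$.
>    * If $\bot$ is returned, add $y_{i,v}(|S|)$ to $Y$ unless $o_i\in S$. In either case, end the search from $v$.
>
> Return $\tau Y$.

**Correctness.** A search maintains $S\subseteq K_i(v)$, and it receives $\bot$ only when $S=K_i(v)$. In that case it adds exactly $\lfloor a_{i,v}/\tau+u_{i,v}\rfloor$ to $Y$. Every other cell is a root or has $y_{i,v}(j)=0$ for some $j\le|K_i(v)|$, so its share rounds to zero. Hence the output is $A_\tau$.

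**Number of queries.** Step 1 makes one query per listed cell, plus one per scale. The search from $v$ makes one query for each $j\le|K_i(v)|$ with $y_{i,v}(j)>0$. Whichever points the oracle returns,

$$q_\tau=L+\sum_i\sum_{v\in V_i\setminus\{o_i\}}\Big(\mathbf 1[y_{i,v}(1)>0]+\sum_{j=1}^{|K_i(v)|}\mathbf 1[y_{i,v}(j)>0]\Big).$$

This is nonincreasing in $\tau$. Given $\sigma$, (1) shows that $y_{i,v}(j)>0$ has probability at most $w_i/(j\tau)$. By Lemma 3,

$$\mathbb E\,q_\tau\le L+2\sum_i\mathbb E\big[|V_i|-1\big]\sum_{j=1}^n\frac{w_i}{j\tau}\le L+10\,dL\,(1+\log n)\,\frac{\mathrm{MST}}{\tau}.$$

So (B) holds with $\beta=10\,dL\lceil1+\log n\rceil$. Write $\lambda=\log Q=O(\log n+\log(d/\varepsilon))$. Lemma 1 then uses $O(\log\lambda)$ runs of at most $B=O(d\lambda^2/\varepsilon^3)$ queries each.

**Running time.** The $r_i$ and $w_i$ are multiples of $\varepsilon$, and adjacency can be tested on squared distances. So all arithmetic is exact, on rationals of $O(\lambda)$ bits, and keys have $O(d\lambda)$ bits.

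A query circuit computes one cell and at most one offset, and it compares the cell with $O(B)$ stored cells. With schoolbook arithmetic, each of these operations takes $O(d\lambda^2)$ gates. Building and submitting the circuits dominates the other work, so the total time is $\tilde O(B^2d\lambda^2)=\tilde O(d^3\lambda^6/\varepsilon^6)$.

Finally, replace $\varepsilon$ by $\varepsilon/3$ and take the median of $O(\log(1/\delta))$ independent estimates. We have proved the following theorem, which implies Theorem 3 of [GTZ16].

**Theorem 1.** *The weight of the Euclidean minimum spanning tree of $X$ can be $(\varepsilon,\delta)$-approximated with*

$$\tilde O(d\log^2 n/\varepsilon^3)\cdot\log(1/\delta)$$

*conditional queries, in time*

$$\tilde O(d^3\log^6 n/\varepsilon^6)\cdot\log(1/\delta).$$

*Both bounds hold in the worst case.*

## 5 $k$-means Clustering

Let $\mathrm{cost}(P)=\sum_{x\in X}\min_{p\in P}\|x-p\|^2$, and let $\mathrm{OPT}$ be its minimum over sets of $k\le n$ centers. We assume $d\le n$, since otherwise even reading one point is not sublinear. We keep the outline of [GTZ16, §4] and replace its primitives. As in that paper, two offline results are used.

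* **$D^2$-sampling [ADK09].** Pick a uniform point of $X$. Then repeatedly pick a point with probability proportional to its squared distance from those already picked. For some $t=O(k)$, the set $P$ obtained in $t$ steps has cost $O(\mathrm{OPT})$ with probability $\Omega(1)$. The process stops early if the cost reaches zero.
* **Local search [GT08, Theorem 3.2 and §1.1].** Given $t$ points with multiplicities, one can choose $k$ of them whose cost is within a constant factor of the best such choice. If multiplicities and squared distances have $b$ bits, this takes $\mathrm{poly}(t)\cdot b$ arithmetic operations.

Let a circuit compute $f:\Omega\to\{0,\dots,d\Delta^2\}$, and put $F=\sum_{x\in X}f(x)$. One query tests whether $F=0$, so suppose that $F\ge1$.

**Sums.** Take $a_x=f(x)$, and compute $A_\tau$ by listing the points with nonzero rounded value. This takes at most $1+A_\tau/\tau$ queries, so Lemma 1 applies with $\beta=1$, $\varepsilon=1/6$ and $Q=\Theta(nd\Delta^2)$. Taking a median, we get $\hat F\in[F/2,3F/2]$ with probability at least $1-1/(8t)$, using $O(\log(2t)\log\log Q)$ queries.

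**Weighted samples.** We use isolation, as in [VV86]. Given such an $\hat F$, choose a power of two $N\in[2tF,12tF]$. Draw fresh pairwise independent offsets with denominator $N$, and ask for a point with $u_x<f(x)/N$.

This trial returns a point with probability at most $F/N$. By pairwise independence and a union bound, $x$ is the only eligible point with probability at least $(1-F/N)f(x)/N$. Hence one of $O(t\log(2t))$ trials succeeds with probability at least $1-1/(8t)$. Allowing for both kinds of failure, the first point returned is $x$ with probability at least

$$\Big(1-\frac1{8t}\Big)^2\Big(1-\frac1{2t}\Big)\frac{f(x)}F\ge\Big(1-\frac3{4t}\Big)\frac{f(x)}F .$$

**Clustering.** Run $D^2$-sampling with this sampler. Every sequence of picks keeps at least a quarter of its ideal probability, so $\mathrm{cost}(P)=O(\mathrm{OPT})$ with probability $\Omega(1)$. Assign every input point to a nearest point of $P$, breaking ties in a fixed order. Estimate the resulting multiplicities as sums; all are accurate with probability at least $7/8$. Then run local search on $P$.

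Each of these reductions loses only a constant factor:

* By the triangle inequality, moving the input to $P$ changes the square root of the cost of any solution by at most $\sqrt{\mathrm{cost}(P)}$.
* Using the estimated multiplicities changes weighted costs by a factor of at most 2.
* Moving each center to its nearest point of $P$ increases the weighted cost by a factor of at most 4.

Repeat a constant number of times, and keep the solution of least estimated cost, using medians to make these last estimates reliable. All circuits have size $O(kd\log^2n)$, which gives the following.

**Theorem 2.** *An $O(1)$-approximate $k$-means clustering can be found with probability $0.99$ using $\tilde O(k^2+k\log\log n)$ conditional queries and time $\mathrm{poly}(k)\cdot\tilde O(d\log^2n+\log^3n)$.*

Since $d$ and $\log n$ are at most $\log|\Omega|$, these bounds are within those of Theorem 2 of [GTZ16], whose proof likewise gives constant success probability.

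## 6 Conclusions and Future Directions

The spanning tree theorem follows from rounding twice: first the coordinates, to form cells, and then the shares, to make the sum sparse. The proof never uses the uniformity of the oracle's answers, so any oracle that returns some accepted point suffices. We do not know whether $o(\varepsilon^{-3})\cdot\mathrm{poly}(d,\log n)$ queries are enough.
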